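# How Many Coded Servers Does Heterogeneous Traffic Need at Scale? A Linear Program for Scalar Linear Codes and Undecidability for General Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-access system can absorb shifts in traffic among its $k$ job types by adding servers that each store one file's worth of coded data. We ask how many such servers are needed to support an arbitrary bounded set of arrival rates. For scalar linear codes, we answer this up to an additive term that depends only on $k$. One linear program gives a lower bound over every field, and a code over $\mathbb F_3$ attains it within $3^k/2$ servers. With Poisson arrivals and exponential service, ternary codes with $O_{k,\varepsilon}(1)$ extra servers also come within $\varepsilon$ of the mean response time of any scalar linear code, under any policy that routes each job to one recovery set. General codes, which may split files and be nonlinear, behave differently. They can beat the linear program by a constant factor, though never by more than $7/6$. When $k$ is part of the input, it is undecidable whether their asymptotic server requirement is at most a given number.

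## 1 Introduction

A server in a storage or inference system usually holds the data of one job type, and moving that data is slow. When traffic shifts between types, some servers are overloaded while others sit idle. Coding offers a remedy that needs no extra memory per server. A server holding $A+B$ can work for either type, together with a server holding the other.

Aktaş et al. [1, 2] measured this flexibility by the *service capacity region*, the set of arrival rates that a system can support. Choudhury, Wang and Joshi [3] studied large systems with a fixed number of job types and some maximum-distance-separable (MDS) coded servers. They found the capacity region and showed that, under probabilistic routing, coding reduces response time when traffic is heavy and skewed.

Their analysis takes the code as given. A designer faces the reverse question: given the traffic patterns that may occur, how many servers must be added, and what should they store? This covering problem is one of the two main open directions in [2]. We study it at the scale of [3], where the job types are fixed and the traffic is large.

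### 1.1 Main Contributions

- **Scalar linear codes.** We determine the minimum number of added servers, for every bounded demand set, within $3^k/2$. The answer is a linear program that does not involve the field. Every field except $\mathbb F_2$ attains it asymptotically (Theorem 1).
- **Response time.** In the queueing model of [3], ternary codes with $O_{k,\varepsilon}(1)$ extra servers match any scalar linear code within $\varepsilon$. The comparison includes queue-length-based routing, which [3] left for future work (Theorem 2).
- **General codes.** No code over a finite alphabet uses fewer than $6/7$ of the servers prescribed by the linear program (Theorem 3). Some codes do beat the program, and the exact asymptotic requirement is undecidable when $k$ is part of the input (Theorem 4).

### 1.2 Related Work

Kazemi et al. [4] wrote the covering problem for binary codes as an integer program and solved a family of cases with $k=2$. Kılıç, Ravagnani and Soljanin [5] gave such a program for each finite field and asked how large the field must be. Theorem 1 compares all these programs: three elements suffice, up to $3^k/2$ servers.

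At small scale the covering problem contains index coding (see Lemma 2). There the field can change the optimum by a polynomial factor [6], and matroid representation problems can be encoded [7]. Network coding similarly captures the entropy region [8] and is undecidable [9]. These reductions do not directly apply to large traffic. Jobs can then be spread over many kinds of servers, and two densely coded servers can serve any type. Indeed, Theorem 1 shows that for linear codes the dependence on the characteristic disappears. Theorem 4 needs a new mechanism that brings algebraic obstructions back.

We use an entropy inequality of Sun and Jafar [10], a covering argument familiar from index coding [11], results on limits of entropy functions [12–15], and You's analysis of join-the-shortest-queue routing [16], which builds on [17].

## 2 Problem Formulation

There are $k$ job types, and type $j\in[k]$ needs the file $X_j$. The system has $s_j$ *base servers* that store $X_j$. We add $c$ servers, and server $a$ stores $Y_a$. Taking $s=0$ corresponds to designing the whole system.

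**Linear codes.** In a *scalar linear code*, or *linear code* for short, $Y_a=\sum_j v_{aj}X_j$ for a vector $v_a\in\mathbb F^k$. The field may be infinite, as in matrix computations. This is the model of [1–5].

**General codes.** In a *general code*, the files lie in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, chosen by the designer. Each $Y_a\in\Sigma$ is an arbitrary function of the files. This includes linear codes over finite fields and codes that mix pieces of files.

**Recovery sets.** A set of servers is a *recovery set* for type $i$ if its contents always determine $X_i$. A job assigned to this set sends one task to each of its servers.

**Definition 1 (Service capacity region).** A vector $\lambda\ge0$ lies in the service capacity region if each $\lambda_i$ can be split among the recovery sets for type $i$ so that every server has load at most $1$.

Let $\mathcal D\subset\mathbb R_{\ge0}^k$ be bounded. We write $c_{\mathbb F}(s,\mathcal D)$ for the fewest added servers in a linear code over $\mathbb F$ whose region contains $\mathcal D$. We define $c_{\rm gen}(s,\mathcal D)$ in the same way for general codes, and set

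$$c^*(s,\mathcal D)=\lim_{t\to\infty}\frac{c_{\rm gen}(ts,t\mathcal D)}{t}.$$

The limit, taken over integers $t$, equals the infimum. This is because a code can be repeated and any remaining traffic covered by replicas.

**Queueing model.** As in [3], type $i$ jobs arrive in a Poisson process of rate $\lambda_i$. Each server works first-come-first-served, with independent unit-rate exponential service times. A *routing policy* assigns each job on arrival to one recovery set and may use the whole past. A job leaves when all its tasks finish.

**Definition 2 (Mean response time).** Starting from an empty system, $\mathbb E[T]$ is the limit superior, as $n\to\infty$, of the average expected response time of the first $n$ jobs.

**Organization of the paper.** Sections 3 and 4 treat the capacity and response time of linear codes. Section 5 treats general codes. Complete proofs are in the appendices.

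## 3 Service Capacity of Linear Codes

The *support* of a server is the set of files on which its content depends. We show that at large scale only the supports need to be optimized.

**Definition 3 (Pattern).** A *pattern* for type $i$ is a list $P=(S_1,\dots,S_p)$ of nonempty subsets of $[k]$, with repetitions allowed, such that $i$ lies in at least one of them and no $j\ne i$ lies in exactly one.

Every pattern contains one of length at most $k$. Start with a set containing $i$, and while some $j\ne i$ is covered exactly once, add another set containing $j$. So only patterns of length at most $k$ are needed.

A *profile* $\mu$ gives a mass $\mu_S\ge0$ to each nonempty $S\subseteq[k]$. Let $\Lambda(\mu)$ be the set of $\lambda$ for which there are rates $x_{i,P}\ge0$ with

$$\sum_P x_{i,P}=\lambda_i\quad\text{for all }i,\qquad \sum_{i,P}x_{i,P}\,\#\{l:S_l=S\}\le\mu_S\quad\text{for all }S. \tag{1}$$

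Regard $s$ as a profile on singletons, and define

$$c_{\rm LP}(s,\mathcal D)=\min\Big\{\sum_S\mu_S:\ \mathcal D\subseteq\Lambda(s+\mu)\Big\}.$$

For finite $\mathcal D$, this is a linear program whose size depends only on $k$ and $|\mathcal D|$.

**Theorem 1 (Optimal Linear Codes).** *For every $s$ and every bounded $\mathcal D$:*

1. *$c_{\mathbb F}(s,\mathcal D)\ge c_{\rm LP}(s,\mathcal D)$ for every field $\mathbb F$.*
2. *$c_{\mathbb F_q}(s,\mathcal D)\le c_{\rm LP}(s,\mathcal D)+\frac{q^k-1}{q-1}$ for every prime power $q\ge3$.*
3. *$c_{\mathbb F}(ts,t\mathcal D)/t\to c_{\rm LP}(s,\mathcal D)$ as $t\to\infty$ for every field $\mathbb F\ne\mathbb F_2$, including $\mathbb R$.*

Taking $\mathcal D$ to be the region of a given linear code shows that a ternary code with at most $3^k/2$ more servers has a region containing it.

MDS codes can be far from optimal. Suppose any one type may exceed its base capacity by $t$ while the others have no slack. Then [3, Theorem 1] requires $kt$ MDS servers, whereas the pattern $([k],[k])$ gives $c_{\rm LP}\le2t$.

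The binary field is a real exception. Let $s=(t,t)$ and $\mathcal D=\{(2t,0),(0,2t),(3t/2,t)\}$. Mass $t$ on $\{1,2\}$ shows that $c_{\rm LP}\le t$. A binary code adds $n_1,n_2,n_{12}$ copies of $X_1,X_2,X_1+X_2$. It needs $n_1+n_{12}\ge t$ and $n_2+n_{12}\ge t$. Every recovery set contains an uncoded server, so also $n_1+n_2\ge t/2$. Hence it adds at least $5t/4$ servers.

### 3.1 Proof Sketch of Theorem 1

An unwanted file that appears in exactly one term of a linear combination cannot cancel. So every recovery set yields a pattern. Conversely, over any field other than $\mathbb F_2$, some choice of coefficients realizes each pattern. Rescaling the files at random then spreads the load evenly over servers with the same support. Appendix A gives the details.

## 4 Response Time Characterization

Let $\gamma_p=1+\frac12+\dots+\frac1p$ be the mean of the maximum of $p$ service times. For $\lambda\ne0$, define

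$$\tau(\mu,\lambda)=\min\Big\{\frac{\sum_{i,P}x_{i,P}\,\gamma_{|P|}}{\sum_i\lambda_i}:\ x\text{ satisfies (1)}\Big\},$$

with value $\infty$ if $\lambda\notin\Lambda(\mu)$.

**Theorem 2 (Optimal Response Time).**

1. *If a linear code has $\mu_S$ added servers of support $S$, then $\mathbb E[T]\ge\tau(s+\mu,\lambda)$ under every routing policy.*
2. *For every $k$ and $\varepsilon>0$ there is a constant $C(k,\varepsilon)$ with the following property. For every $s$ and $\mu$, there is a ternary code with at most $\sum_S\mu_S+C(k,\varepsilon)$ added servers that achieves $\mathbb E[T]\le\tau(s+\mu,\lambda)+\varepsilon$ for every $\lambda\ne0$.*

The policy in part 2 picks pools of identical servers at random and joins the shortest queue in each. Its probabilities depend on $\lambda$, but the code does not. Thus response-time targets can be added to the design program as linear constraints. The proof is in Appendix B.

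## 5 Service Capacity of General Codes

**Theorem 3 (Bounded Gain).** *For every $s$ and every bounded $\mathcal D$, we have $c_{\rm gen}(s,\mathcal D)\ge\frac67c_{\rm LP}(s,\mathcal D)$. Consequently,*

$$\tfrac67\,c_{\rm LP}(s,\mathcal D)\le c^*(s,\mathcal D)\le c_{\rm LP}(s,\mathcal D).$$

Appendix C proves this by replacing each server with a profile of total mass at most $7/6$.

A set function is *almost entropic* if it is a limit of functions $S\mapsto H(U_S)$, where $(U_e)$ are finite random variables.

**Theorem 4 (Undecidability).** *From any matroid one can compute a number of types $k$, a vector $s$, a finite set $\mathcal D\subset\mathbb Q_{\ge0}^k$ and an integer $m$ such that*

$$c^*(s,\mathcal D)\le m\iff\text{the rank function of the matroid is almost entropic}.$$

*Hence no algorithm decides, given $(k,s,\mathcal D,m)$, whether $c^*(s,\mathcal D)\le m$. All these instances have $c_{\rm LP}>m$, so $c^*<c_{\rm LP}$ for some demand sets.*

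### 5.1 Proof Sketch of Theorem 4

We choose demands that divide any nearly optimal code into classes of servers and test the classes separately. One class consists of *hubs*, and the others consist of *relays*. Some tests make a relay serve a job after hubs have cancelled its interference.

If each relay uses exactly one hub, these tests constrain what a single hub stores. The difficulty is that half the relays could use two hubs and the other half none, at the same average load. We exclude this with nine groups of auxiliary files. Their tests force almost every hub to devote close to half its storage to each group, in overlapping positions. They also force almost every relay to need a hub. The remaining tests then make the average conditional entropies at the hubs reproduce the matroid. Appendix D proves both directions.

## 6 Conclusion

For a fixed number of job types and large traffic, designing linear coded servers reduces to choosing their supports, and ternary coefficients suffice. General codes can save at most one seventh of the added servers, and their exact asymptotic requirement is undecidable.

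The additive term in Theorem 1 is exponential in $k$, so that theorem says little about systems with few servers per type. We also do not know whether $6/7$ is the best constant, or whether $c^*$ can be approximated to arbitrary accuracy.

## Appendix A Proof of Theorem 1

**Lower bound.** Let $R$ be a recovery set for type $i$. Write $e_i=\sum_{a\in R}y_av_a$ and delete the zero terms. Coordinate $i$ is nonzero in some term, and no other coordinate is nonzero in exactly one. So the remaining supports form a pattern. Replacing each recovery set by its pattern turns a feasible allocation into a solution of (1).

**Realizing a pattern.** Fix $\theta\in\mathbb F\setminus\{0,1\}$. Replacing a nonzero term $y$ by $\theta y+(1-\theta)y$ preserves a sum and adds one nonzero term. Starting from $1$ and from $1+(-1)$, we can write $1$ as a sum of any positive number of nonzero terms, and $0$ as a sum of any number at least two.

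Do this in each coordinate. For a pattern $(S_1,\dots,S_p)$ for type $i$, we get vectors $v_1,\dots,v_p$ with exactly these supports and with sum $e_i$. For every invertible diagonal matrix $D$, the vectors $Dv_1,\dots,Dv_p$ then recover type $i$.

**Finite fields.** Let $\mu$ be any profile. There are $(q-1)^{|S|-1}$ lines through the origin in $\mathbb F_q^k$ with support $S$. Give each a *pool* of $\lceil\mu_S/(q-1)^{|S|-1}\rceil$ identical servers, and put the base servers in the pools of the coordinate axes. Rounding costs at most $(q^k-1)/(q-1)$ servers.

Take a solution of (1) for $s+\mu$. For a type $i$ job, choose $P$ with probability $x_{i,P}/\lambda_i$ and choose $D$ uniformly. Send one task to each distinct pool among those of $Dv_1,\dots,Dv_p$. Each $Dv_l$ is uniform among vectors with support $S_l$. By (1), no pool receives more load than it has servers. This proves part 2. Since $c_{\rm LP}(ts,t\mathcal D)=t\,c_{\rm LP}(s,\mathcal D)$, part 3 follows for finite fields.

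**Infinite fields.** The nonzero entries of the $v_l$ have the form $\pm\theta^a(1-\theta)^b$ with $0\le a,b\le k$. Choose the diagonal entries of $D$ independently in the same form, with a uniform sign and exponents uniform in $[L]$.

For $|S|\ge2$, create a pool for each assignment of a sign and two exponents in $[L+k]$ to every coordinate in $S$. A task of support $S$ reaches a given pool with probability at most $(2L^2)^{-|S|}$. Singletons are served by uncoded servers as before. Hence

$$c_{\mathbb F}(ts,t\mathcal D)\le(1+k/L)^{2k}\,t\,c_{\rm LP}(s,\mathcal D)+O_{k,L}(1).$$

Let $t\to\infty$ and then $L\to\infty$. ∎

## Appendix B Proof of Theorem 2

**Lower bound.** Put $|\lambda|=\sum_i\lambda_i$. Let $x^{(n)}_{i,R}$ be $|\lambda|/n$ times the expected number of type $i$ jobs, among the first $n$ jobs, that are sent to $R$. Take a convergent subsequence. Its limit splits each $\lambda_i$ among recovery sets.

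Suppose the limit overloads a server. That server completes at most $n/|\lambda|$ tasks in expectation before the $n$th arrival. Its expected backlog at that time is therefore $\Omega(n)$ along the subsequence. By Jensen's inequality, the backlogged jobs have expected total response time $\Omega(n^2)$, so $\mathbb E[T]=\infty$.

Otherwise the limit is feasible. A job sent to $R$ has expected response time at least $\gamma_{|R|}$, and the pattern of $R$ has length at most $|R|$. Hence $\mathbb E[T]\ge\tau(s+\mu,\lambda)$.

**Upper bound.** Consider join-the-shortest-queue with $n$ unit-rate exponential servers and Poisson arrivals of rate $n-\Delta$, for fixed $\Delta>0$. As $n\to\infty$, the stationary mean waiting time converges to a limit of at most $2/\Delta$ [16, Theorem 1 and Section 2.1].

Take $\Delta=3k/\varepsilon$. Choose $n_0>\Delta$ so that this waiting time is at most $\varepsilon/k$ for all $n\ge n_0$. The bound persists for smaller arrival rates and an empty start. Indeed, coupling departures from queues of equal rank preserves the coordinatewise order of the sorted queue lengths.

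Use the ternary construction and routing of Appendix A, with $n_0$ extra servers in each pool and shortest-queue routing within pools. Each pool has Poisson arrivals and spare capacity at least $\Delta$. A job's response time is at most its largest service time plus the sum of its at most $k$ waiting times. Its mean is therefore at most $\tau(s+\mu,\lambda)+\varepsilon$. ∎

## Appendix C Proof of Theorem 3

**Lemma 1.** *Suppose that $Y_a$ and $Z$ determine $X_i$, where $Z$ is a function of the other files. Then $Y_a$ is a function of $(X_i,Z)$, and it is a bijective function of $X_i$ for every value of the other files.*

*Proof.* Write $X_i=\phi(Y_a,Z)$ and fix the other files. The map $X_i\mapsto Y_a$ is an injection of the finite set $\Sigma$ into itself. It is therefore a bijection, with inverse $\phi(\cdot,Z)$. ∎

For an added server $a$, let $S_a$ be its support. Let $B_a$ be the set of files in which $Y_a$ is bijective for every value of the other files. Server $a$ contributes mass $2/3$ to $S_a$, mass $1/6$ to $B_a$ and mass $1/3$ to $[k]$. Empty sets are omitted. Each base server contributes mass $1$ to its singleton.

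It suffices to show that the masses contributed by any recovery set for type $i$ serve that type at rate $1$ in (1). We can then combine these solutions with the weights of the original allocation.

Let the recovery set consist of added servers $R$ and base servers with types in $U$. We may assume that $i\notin U$. We may also ignore the coordinates in $U$ when forming patterns, since a coordinate covered once can be covered again by its base server.

If two servers in $R$ depend on $X_i$, use $(S_a,S_a)$ at rate $1/3$ for each of them and $([k],[k])$ at rate $1/3$.

Otherwise exactly one server $a$ depends on $X_i$. By Lemma 1,

$$i\in B_a\subseteq S_a\subseteq\{i\}\cup U\cup\bigcup_{b\in R\setminus\{a\}}S_b.$$

If $R=\{a\}$, use $(S_a)$, $(B_a)$ and $([k],[k])$ at rates $2/3$, $1/6$ and $1/6$. If $|R|\ge2$, use:

- $S_a$ together with two copies of every other $S_b$, at rate $1/3$;
- $(S_a,S_a)$, at rate $1/6$;
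- $([k],[k])$, at rate $|R|/6$.

This suffices when $|R|\ge3$. When $R=\{a,b\}$, we need a further rate of $1/6$. If $B_a\subseteq U\cup\{i\}$, use $(B_a)$.

Otherwise write $Y_a=\psi(X_i,Y_b,X_U)$. Varying a file in $B_a\setminus(U\cup\{i\})$ shows that $\psi(x_i,\cdot,x_U)$ is a bijection for all $x_i,x_U$. Hence $B_a$ and $B_b$ agree outside $U\cup\{i\}$, and we use $(B_a,B_b)$.

Thus $c_{\rm LP}\le\frac76c_{\rm gen}$. The bound $c^*\le c_{\rm LP}$ follows from Theorem 1. ∎

## Appendix D Proof of Theorem 4

### D.1 Preliminaries

For a set function $f$, write $f(P\mid Q)=f(P\cup Q)-f(Q)$. We use three known results.

- **(E1)** The almost entropic functions form a closed convex cone [12].
- **(E2)** A polymatroid $f$ on $E$ is almost entropic if and only if its *tight part*, $S\mapsto f(S)-\sum_{e\in S}f(e\mid E\setminus e)$, is almost entropic [13].
- **(E3)** It is undecidable whether an integer-valued set function is almost entropic [14]. This remains true for matroid rank functions, because an integer polymatroid is almost entropic exactly when its free expansion, a matroid computable from it, is [15].

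Let the files be independent and uniform, and measure entropy in units of one file. Define

$$h_a(S)=H(Y_a\mid X_{[k]\setminus S})\in[0,1].$$

This vanishes exactly when server $a$ depends on no file in $S$. For disjoint $P,Q$,

$$h_a(P\mid Q)=I(X_P;Y_a\mid X_{[k]\setminus(P\cup Q)})=|P|-H(X_P\mid Y_a,X_{[k]\setminus(P\cup Q)}). \tag{2}$$

In particular, $h_a$ is monotone and submodular. If $Y_R$ and $X_{[k]\setminus K}$ determine $X_j$, where $j\in K$, then

$$\sum_{a\in R}h_a(K)\ge H(Y_R\mid X_{[k]\setminus K})=1+H(Y_R\mid X_j,X_{[k]\setminus K})\ge1+\max_{a\in R}h_a(K\setminus j). \tag{3}$$

This is the inequality of [10, Lemma 1].

A *scenario* consists of a set $K$ of *closed* types and excesses $\delta_j\ge0$ for $j\in K$, with $\sum_j\delta_j\le\min_j s_j$. Its demand vector has $\lambda_j=s_j+\delta_j$ on $K$ and $\lambda_j=0$ elsewhere. Types outside $K$ are *free*.

**Lemma 2.** *A code supports a scenario if and only if the added servers can serve the excess rates, with the free files as side information.*

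*Proof.* For sufficiency, the base servers of each free type have enough capacity to join every excess job.

For necessity, call a job *direct* if it uses just one base server of its own type. Take a feasible allocation with the largest direct rate. Suppose a base server $o$ of a closed type $j$ is not filled by direct jobs. Then some type $j$ traffic uses a non-direct set $R$.

If $o$ has spare capacity or lies in $R$, move a little of this traffic to $\{o\}$. Otherwise, $o$ lies in another non-direct set $R'$ of positive rate. Move a small rate from $R$ to $\{o\}$, and the same rate from $R'$ to $(R'\setminus\{o\})\cup R$. Either move preserves feasibility and increases the direct rate, a contradiction. So direct jobs fill the base servers of all closed types. ∎

When each scenario has a single nonzero excess, equal to $1$, Lemma 2 identifies the covering problem with index coding.

### D.2 The Instance

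Let the matroid have ground set $E$, rank function $f$, size $d=|E|$ and rank $r$. By adding loops, assume $d\ge r+2$. Put

$$w=\frac1{2(d-r)},\qquad \rho_+=\frac1{1+2d(1-w)},\qquad \rho_-=(1-w)\rho_+=\frac{1-\rho_+}{2d}.$$

The *core types* are the elements of $E$ and nine disjoint groups $G_1,\dots,G_9$ of seven types each. There are $m=10+2d$ *classes*:

- the hub class;
- relay classes $g=1,\dots,9$, where class $g$ has group $G_g$ and *owns* the types in $G_g$;
- relay classes $e^+$ and $e^-$ for each $e\in E$, which have group $G_1$ and own $G_1\cup\{e\}$.

Each class $\kappa$ has two further types $\alpha_\kappa,\beta_\kappa$, called its *tags*. Every type has $s_j=m$.

For each way to choose one tag per class, $\mathcal D$ contains a *tag scenario*. In it, exactly the chosen tags are closed, and each has excess $1$.

A *test* $(J,K,i,\rho)$ asks the classes in $J$ to serve type $i$ at rate $\rho$, given the files outside $K$. For each test, $\mathcal D$ contains the scenario that closes $K$ and both tags of every class outside $J$. Type $i$ has excess $\rho$, each $\alpha_\kappa$ with $\kappa\notin J$ has excess $1/2$, and all other excesses are zero.

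A relay class $\kappa$ with group $G$ has the following tests.

| Test | $J$ | $K$ | Type | Rate |
|---|---|---|---|---|
| T1 | $\kappa$ | $\alpha_\kappa$ and the core types not owned by $\kappa$ | $\alpha_\kappa$ | $1$ |
| T2, for $j\in G$ | $\kappa$ | $G$ | $j$ | $1/3$ |
| T3, for $j\in G$ | $\kappa$ | $\{j\}$ | $j$ | $1/2$ |
| T4, for each group $G'\ne G$ | $\kappa$, hub | $\{\alpha_\kappa\}\cup G\cup G'$ | $\alpha_\kappa$ | $1$ |
| T5, for each admissible $F$ | $\kappa$, hub | $\{\alpha_\kappa\}\cup G_1\cup(E\setminus F)$ | $\alpha_\kappa$ | $1$ |
| T6, if $\kappa=e^\pm$ | $\kappa$ | $\{e\}$ | $e$ | $\rho_\pm$ |

For class $e^+$, the admissible sets are the $F\subseteq E\setminus e$ with $f(e\mid F)=0$. For classes $e^-$ and $1$, only $F=\emptyset$ is admissible. The other classes have no test T5.

### D.3 From a Code to an Entropy Function

Suppose a general code supports $(ts,t\mathcal D)$ with at most $(m+\varepsilon)t$ added servers, where $\varepsilon>0$ is small. Give each server mass $1/t$ and divide all rates by $t$. Constants in $O(\varepsilon)$ depend only on the instance.

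**Step 1: Isolating the classes.** In a tag scenario, the excess traffic has total rate $m$ and the available mass is at most $m+\varepsilon$. So single servers carry rate at least $m-\varepsilon$. By Lemma 1, each such server depends on exactly one chosen tag.

Apart from mass $O(\varepsilon)$, every server therefore depends on exactly one chosen tag under every choice. Switching one choice at a time shows that it depends on both tags of one class and on no other tag. Assign it to that class. Each tag must be served at rate $1$, so each class has mass $1\pm O(\varepsilon)$. Discard the unassigned servers and the traffic that uses them.

Now consider a test and a class $\kappa\notin J$. Since $\beta_\kappa$ is closed, Lemma 1 shows that every set serving $\alpha_\kappa$ contains at least two servers of class $\kappa$. The excess $1/2$ thus uses all but $O(\varepsilon)$ of that class. Consequently, the classes in $J$ pass the test on their own at rate $\rho-O(\varepsilon)$.

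In T1, all but $O(\varepsilon)$ of the relays must work alone. By Lemma 1, they depend on no core type that they do not own. Discard the exceptions as well.

Write $\mathbb E_\kappa$ for the average over class $\kappa$. In T4 or T5, every job uses a relay, so all but $O(\varepsilon)$ of the traffic uses exactly one. Sample a job from this part, with relay $a$ and set of hubs $R$. The law of $a$ is within $O(\varepsilon)$ of uniform in total variation. For every bounded $\psi\ge0$, the capacity constraints give

$$\mathbb E\sum_{b\in R}\psi(b)\le\mathbb E_{\rm hub}\psi+O(\varepsilon). \tag{4}$$

Let $K_0=K\setminus\{\alpha_\kappa\}$. By Lemma 1, $Y_a$ is a function of $Y_R$ and the files outside $K_0$. Hence $R=\emptyset$ implies $h_a(K_0)=0$. If $R=\{b\}$, then (2) and data processing give

$$h_a(P)\le h_b(P\mid Q) \tag{5}$$

for disjoint $P,Q\subseteq K_0$ such that $\kappa$ owns no type in $Q$.

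**Step 2: A lower bound for each relay class.** Fix a relay class $\kappa$ with group $G$. Put

$$x_a=h_a(G),\qquad y_{a,j}=h_a(j\mid G\setminus j),\qquad \varphi(x)=\mathbf 1_{x>0}+\tfrac52x.$$

Consider a set serving $j$ in T2, and let $\nu$ of its servers have $x_a>0$. Inequality (3) gives $\sum x_a\ge1$ and $(\nu-1)\sum x_a+\sum y_{a,j}\ge\nu$. Checking $\nu=1,2,3$ and $\nu\ge4$ separately yields

$$\nu+2\sum x_a+3\sum y_{a,j}\ge6.$$

The test has rate $1/3$, so $\mathbb E_\kappa[\mathbf 1_{x_a>0}+2x_a+3y_{a,j}]\ge2-O(\varepsilon)$.

Fix $j'\in G$ and average over the six other types. Submodularity gives $\sum_{j\ne j'}y_{a,j}\le x_a-h_a(j')$. Test T3 and (3) give $\mathbb E_\kappa h_a(j')\ge\frac12-O(\varepsilon)$. Therefore

$$\mathbb E_\kappa\varphi(x_a)\ge\tfrac94-O(\varepsilon). \tag{6}$$

**Step 3: Each group occupies half of a hub.** For a hub $b$ and $g\ne g'$, let

$$\sigma_g(b)=h_b(G_g)-\tfrac12,\qquad \psi_{gg'}(b)=\max\{-\tfrac15,\ \min(\sigma_g(b),-\sigma_{g'}(b))\}.$$

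In T4 for class $g$ and group $G_{g'}$, we claim that

$$\varphi(x_a)\le\sum_{b\in R}\big(\tfrac94+\tfrac52\psi_{gg'}(b)\big).$$

If $R$ is empty, both sides vanish. If $R=\{b\}$, then (5) gives $x_a\le\min\{h_b(G_g),1-h_b(G_{g'})\}$, which implies the claim. If $|R|\ge2$, the right side is at least $7/2=\varphi(1)$.

By (4) and (6), it follows that $\mathbb E_{\rm hub}\psi_{gg'}\ge-O(\varepsilon)$ for every ordered pair.

For a bound in the other direction, fix a hub and $z\in(0,\frac15)$. Let $p=p(z)$ groups have $\sigma_g>z$, and let $q=q(z)$ groups have $\sigma_g<-z$. Exactly $pq$ ordered pairs have $\psi_{gg'}>z$, and exactly $8(p+q)-pq$ have $\psi_{gg'}<-z$.

Since $\psi_{gg'}\le\frac12$, its positive part satisfies $\psi^+\le\frac52\min(\psi^+,\frac15)$. Also $pq\le\frac94(p+q)$, because $p+q\le9$. Thus

$$\sum_{g\ne g'}\psi_{gg'}\le\int_0^{1/5}\Big(\tfrac72pq-8(p+q)\Big)dz\le-\frac18\sum_g\min\big(|\sigma_g|,\tfrac15\big)\le-\frac1{20}\sum_g|\sigma_g|.$$

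Combining the two bounds gives

$$\mathbb E_{\rm hub}|\sigma_g|=O(\varepsilon)\quad\text{for every }g. \tag{7}$$

A ternary linear code has $h_b(G_g)\in\{0,1\}$, which contradicts (7) for small $\varepsilon$. By Theorem 1, this proves $c_{\rm LP}>m$.

**Step 4: Almost every relay uses exactly one hub.** Take any relay class with group $G_g$. The same three cases show that, in T4,

$$\varphi(x_a)+(|R|-1)^+\le\sum_{b\in R}\big(\tfrac94+\tfrac52|\sigma_g(b)|\big).$$

By (4), (6) and (7), the event $|R|\ge2$ has probability $O(\varepsilon)$. Then (4), (5) and (7) give $\mathbb E_\kappa x_a\le\frac12+O(\varepsilon)$. Substituting into (6) shows that $x_a>0$ for all but an $O(\varepsilon)$ fraction of the class.

In T5, the group $G_1$ is closed, so $R$ is nonempty with probability $1-O(\varepsilon)$. Since $\mathbb E|R|\le1+O(\varepsilon)$, we have $|R|=1$ with probability $1-O(\varepsilon)$.

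**Step 5: Recovering the matroid.** For $S\subseteq E$, define

$$\tilde f(S)=\mathbb E_{\rm hub}H(X_S\mid Y_b,X_{[k]\setminus E}).$$

This function is almost entropic by (E1).

Test T6 and (3) give $\mathbb E_{e^\pm}h_a(e)\ge\rho_\pm-O(\varepsilon)$. Apply (5) in T5 with $P=\{e\}$ and $Q=E\setminus(F\cup\{e\})$. By Step 4, (4) and (2), we obtain

$$\tilde f(e)\le1-\rho_-+O(\varepsilon),\qquad \tilde f(e\mid F)\le1-\rho_++O(\varepsilon)\ \text{ if }f(e\mid F)=0.$$

Submodularity combines these into

$$\tilde f(e\mid F)\le1-\rho_++\rho_+w\,f(e\mid F)+O(\varepsilon)\quad\text{for all }e\notin F. \tag{8}$$

For class $1$, apply (5) in T5 with $P=G_1$ and $Q=E$. By T3, the mean of the left side is at least $\frac12-O(\varepsilon)$. The right side is at most $1-h_b(E)$. Hence $\mathbb E_{\rm hub}h_b(E)\le\frac12+O(\varepsilon)$, that is,

$$\tilde f(E)\ge d-\tfrac12-O(\varepsilon). \tag{9}$$

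If $c^*\le m$, we can let $\varepsilon\to0$ and take a limit point, still denoted $\tilde f$. Summing (8) along any ordering of $E$ gives

$$\tilde f(E)\le d(1-\rho_+)+\rho_+wr=d-\tfrac12.$$

By (9), equality holds at every step of every ordering. Therefore $\tilde f(S)=(1-\rho_+)|S|+\rho_+w\,f(S)$. This function has the same tight part as $\rho_+wf$, so $f$ is almost entropic by (E1) and (E2).

### D.4 From an Entropy Function to a Code

Suppose that $f$ is almost entropic, and fix a small $\eta>0$.

**Step 1: An index code.** We construct arbitrarily large integers $\ell,L$ with $L/\ell=d-r+O(\eta)$, and a map

$$W_0:(\{0,1\}^\ell)^E\to\{0,1\}^L,$$

such that $W_0(x)$ and $x_F$ determine $x_e$ whenever $f(e\mid F)=0$.

Choose finite random variables with a rational joint law whose entropies, in bits, are within $\eta$ of $f$. For a suitable large $n$, let $\mathcal T$ be the set of length-$n$ sequences with exactly that empirical law. Its projection on each $S\subseteq E$ has size $2^{n(f(S)+O(\eta))}$. By permutation symmetry, the maps between these projections have fibers of equal size. Each coordinate can be encoded in $\ell=\lceil n(1+2\eta)\rceil$ bits.

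If $f(e\mid F)=0$, the value $x_F$ leaves $2^{O(\eta n)}$ candidates for $x_e$. Order each list of candidates, and record the position of $x_e$ in its list for every such pair $(e,F)$. The most frequent record defines a subset $\mathcal T'$ of size $2^{n(r+O(\eta))}$. On this subset, $x_F$ determines $x_e$ for all these pairs.

The same holds on every translate of $\mathcal T'$ in $\mathbb F_2^{d\ell}$. By a union bound over random translates, some $\lceil d\ell\,2^{d\ell}/|\mathcal T'|\rceil$ translates cover this space. Let $W_0(x)$ be the index of a translate containing $x$.

**Step 2: The servers.** Let $\mathbb F=\mathbb F_{2^L}$ and $\Sigma=\mathbb F^2$, and write $X_j=(X_j',X_j'')$. Choose pairwise linearly independent $u_1,\dots,u_9\in\mathbb F^2$. We describe each class by a rational probability distribution on storage functions. A code is obtained by taking servers in exactly these proportions.

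Let $Z_g=\sum_{j\in G_g}\xi_j$, where the $\xi_j$ are chosen independently and uniformly from the three functions $X_j'$, $X_j''$ and $X_j'+X_j''$. Independently, choose an $L$-bit *payload* $W$ as follows.

- With probability $\rho_+$, the payload is *coded*. Choose $\ell$ bit positions uniformly in each $X_e$, $e\in E$, and apply $W_0$ to these pieces.
- Otherwise it is *plain*. Choose distinct $e,e'\in E$ and $z\in\{0,\dots,L\}$ uniformly. Copy $z$ uniformly chosen bits of $X_e$ and $L-z$ uniformly chosen bits of $X_{e'}$.

Let $V_{e^+}$ be the piece of $X_e$ used in the payload, padded with zeros. Let $V_{e^-}$ equal $V_{e^+}$ for a plain payload and $0$ for a coded one.

A server of class $\kappa$ stores $\omega X_{\alpha_\kappa}+X_{\beta_\kappa}+C_\kappa$. Here $\omega$ is independent and uniform on two fixed nonzero elements of $\mathbb F$, and

$$C_{\rm hub}=\sum_{g=1}^9Z_gu_g+Wu_2,\qquad C_g=Z_gu_g,\qquad C_{e^\pm}=Z_1u_1+V_{e^\pm}u_2.$$

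**Step 3: Tags and tests T1–T5.** Give each class mass $1$. Single servers support the tag scenarios and T1. Two servers that differ only in $\omega$ recover $X_{\alpha_\kappa}$, which serves the excess $1/2$ of each class outside $J$.

In T2 and T3, a relay reveals $Z_g$. Two relays with different $\xi_j$ pass T3. For T2, take three relays that differ only in $\xi_j$. The sum of their values of $Z_g$ is their common interference, since the characteristic is two. They therefore recover $X_j$.

In T4, a hub reveals $Z_gu_g+Z_{g'}u_{g'}$, and hence $Z_g$. Pair it with a relay that uses the same function $Z_g$.

In T5, a hub reveals $Z_1$ and $W$. For admissible $F$, the pair $(W,X_F)$ determines $V_{e^\pm}$. Pair the hub with a relay that uses these functions $Z_1$ and $V_{e^\pm}$, or just $Z_1$ for class $1$.

These groupings load each class uniformly and give the required rates.

**Step 4: Test T6.** Here each relay reveals its piece of $X_e$. We first show how plain pieces cover $M$ bits, for any $M\in[L,2L]$, with little waste.

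Choose $z$ uniformly in $\{0,\dots,L-1\}$ and write $M=z+NL+z'$ with $0\le z'<L$. Then $z'$ is also uniform, and $1+\mathbb EN=(M+1)/L$. Split each of the $N$ blocks of length $L$ in two, at a uniform point of $\{0,\dots,L\}$. The expected number of pieces of any given length is at most $2(M+1)/L^2$.

Assign these lengths to a uniformly ordered, uniformly chosen set of $M$ bit positions. Each piece is then a uniform subset of its length. Relays with a plain piece of $X_e$ of any given length have mass at least

$$\frac{2(1-\rho_+)}{d(L+1)}=\frac{4\rho_-}{L+1}.$$

They can therefore supply the $M$ bits at rate $\rho_-\frac{2L}{M}(1-O(1/L))$.

For class $e^-$, take $M=2L$. For class $e^+$, use one relay with a coded payload and cover the remaining $M=2L-\ell=2L(1-w+O(\eta))$ bits by plain pieces. The relays with coded payloads have mass $\rho_+$, and the positions they leave uncovered are uniform. For large $L$, the resulting rates are $\rho_-(1-O(\eta))$ and $\rho_+(1-O(\eta))$.

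Increasing all class masses by a rational factor $1+O(\eta)$ now supports every scenario, by Lemma 2. Hence $c^*\le m(1+O(\eta))$ for every small $\eta$, so $c^*\le m$.

This proves the equivalence in Theorem 4, and undecidability follows from (E3). Any binary matroid is almost entropic and so gives an instance with $c^*\le m<c_{\rm LP}$. ∎
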